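# Conditional Limits of Adaptive Hashing for Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based model counters split the solutions of a formula into bins and inspect one bin. Under pairwise independent hashing, the variance of a bin's load is essentially equal to its mean. A hash function tailored to the formula could in principle have variance zero, and Kuck et al. [2019] raised the question of what this gain costs. We answer it for every fixed integer mean load, under complexity assumptions.

Consider a procedure that reads a formula with $n$ variables and $N$ solutions, and runs in time polynomial in $N$ and the formula size. It knows $N$ and the exact marginals, calls a solver $\beta N+\mathrm{poly}(n)$ times on the formula with added constraints, and outputs an arbitrary circuit as its hash function. Unless NP ⊆ P/poly, the best worst-case ratio of variance to mean is asymptotically $1-\beta$. For $\beta=0$, no convex measure of imbalance can be improved over a fully random function.

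With indistinguishability obfuscation and an injective pseudorandom generator, the latter bound holds for any number of calls polynomial in the formula size. For projected counting, under an average-case form of NP ⊄ coNP/poly, it holds for every polynomial-size hash function, however it is found.

## 1 INTRODUCTION

A standard way to estimate the number of solutions of a Boolean formula is to hash the solutions into bins, count those in a random bin with a SAT solver, and rescale [Stockmeyer, 1983, Gomes et al., 2006, Chakraborty et al., 2013]. The accuracy of the estimate is governed by the variance of the bin's load. Long random parity constraints make the ratio of variance to mean about one. Much effort has gone into approaching their statistical quality with shorter constraints [Zhao et al., 2016, Meel and Akshay, 2020]. These constructions do not look at the formula.

Kuck et al. [2019] proposed to adapt the hash function to the formula, using solutions that the solver has already returned. Their guiding ideal is a function that puts the same number of solutions in every bin, so that the variance vanishes. They regard this ideal as unattainable in practice, and suggest a spectrum of algorithms that spend more computation to obtain more even splits. This leaves a basic question: *how far below the variance of random hashing can adaptation go, and at what cost?*

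The classical lower bounds do not answer it. Bounds for perfect hash families [Fredman and Komlós, 1984] and extractors [Radhakrishnan and Ta-Shma, 2000, Dodis et al., 2014] choose the hard set after the hash family. Those of Buhrman et al. [2000] treat the set as an oracle. An adaptive hash function is chosen last, may be larger than the formula, and may contain the formula's text. It is also evaluated on a solution, which may reveal something that its designer could not compute. It is not even enough that one solution gives no help in finding another, because parties that cannot learn each other's secrets can still produce correlated outputs [Dodis et al., 2016].

An example conveys our approach. Picture a long row of safes, of which $N$ have a working combination and the rest are welded shut. A solution is a safe together with its combination. A designer examines the locks and writes a rule that sends each solution to a bin. Suppose that examination cannot tell a welded safe from a working one. Then nothing observable changes if all the safes work, and we secretly choose $N$ of them at random to count as solutions. In this second experiment the rule is independent of our choice, so its bins are no more even than random ones. We show that the worst-case hardness of NP supplies such locks.

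This gives a tight trade-off. Unless NP ⊆ P/poly, an efficient designer that makes $\beta N+\mathrm{poly}(n)$ solver calls on the constrained formula can remove a fraction $\beta$ of the variance in the worst case, and no more. Storing the solutions it finds in a table is already optimal. If NP ⊆ P/poly, almost all of the variance can be removed without any calls, so the assumption is necessary.

A second argument treats designers with unlimited computation, in the setting of projected counting. If bins are more even than random, a point whose bin contains many other solutions is less likely to be a solution. Those other solutions can be guessed and checked. An even hash function therefore gives short evidence of non-membership in an NP set, which we rule out under an average-case assumption.

The closest earlier result that we know for procedures that read the formula concerns isolation. Dell et al. [2013] proved that efficiently cutting a satisfiable circuit down to one solution, with probability above $2/3$, is possible (with advice) only if NP ⊆ P/poly. As a by-product we obtain the same conclusion for every positive constant probability. Goldberg and Sipser [1991] showed that computing the lexicographic rank of a solution, which is one particular perfect hash function, can be #P-hard. On the algorithmic side, Thornton [2026] uses known solutions to avoid parities that are constant on them, while retaining the pairwise independent bound.

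## 2 BACKGROUND

**Formulas and Hash Functions.** A *formula* $F$ is a Boolean circuit with $n$ input variables and description length $|F|\ge n$. Its solution set is $S\subseteq\{0,1\}^n$. A circuit can be written in CNF without changing the count, using auxiliary variables that are functions of the inputs. These are not included in $n$. A *projected formula*, or nondeterministic circuit, has solution set $S=\{x\in\{0,1\}^n:\exists w\ F(x,w)=1\}$. Formulas are unprojected unless we say otherwise. We write $\log$ for the base two logarithm and $u_+=\max\{u,0\}$.

Throughout, the mean load $\lambda$ is a fixed positive integer. An *instance* is a pair $(F,m)$ such that $F$ has exactly $N=\lambda M$ solutions, where $M=2^m$. Thus the count is known, and a perfectly even split exists. A *hash function* is any deterministic circuit $h:\{0,1\}^n\to\{0,1\}^m$. The *load* of bin $b$ is $X_b=|S\cap h^{-1}(b)|$.

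**Measuring Statistical Efficiency.** The *dispersion* of $h$ is

$$\mathrm{Disp}(h)=\frac1N\sum_b (X_b-\lambda)^2 .$$

For random $h$ and an independent uniform $b$, the ratio of the variance of $X_b$ to its mean is $\mathbb E[\mathrm{Disp}(h)]$. A universal family [Carter and Wegman, 1979] makes any two points collide with probability at most $1/M$. It satisfies

$$\mathbb E\sum_b X_b^2\le N+N^2/M, \tag{1}$$

and hence has expected dispersion at most one. Efficient universal families exist for any number of bins.

More generally, call $\varphi:\{0,1,2,\dots\}\to\mathbb R$ *admissible* if it is convex and integrable under the Poisson law $\mathrm{Po}(\lambda)$. Define

$$\mathrm{cost}_\varphi(h)=\frac1M\sum_b\varphi(X_b),\qquad \mathrm{rand}_\varphi=\mathbb E\,\varphi(\mathrm{Po}(\lambda)).$$

The loads of a fully random function are asymptotically Poisson, so $\mathrm{rand}_\varphi$ is the benchmark for random hashing. The choice $\varphi(x)=(x-\lambda)^2$ gives the variance, and $(1-x)_+$ gives the fraction of empty bins. The choice $|x-\lambda|/(2\lambda)$ gives the statistical distance between a hashed random solution and a uniform bin.

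**Adaptive Designers.** A *designer* is a randomized algorithm that receives an instance and outputs a hash function. It runs in time $\mathrm{poly}(|F|+N)$ and may use advice that depends on $|F|$ and $m$. It has two further resources.

- *Solver calls.* The designer submits a deterministic circuit $C$. It receives a uniformly random solution of $F\wedge C$, or learns that there is none. Each call may depend on earlier answers.
- *A hint.* At the start, it receives a string computed in time $\mathrm{poly}(|F|+N)$ from $F$ and the complete list of solutions.

Parity constraints and blocking clauses are examples of circuits $C$. The exact marginals of all $n$ variables form a hint of $O(n^2)$ bits. The model therefore includes the construction of Kuck et al. [2019], even when its approximate samples and marginals are replaced by exact ones.

We make two main contributions:

1. We determine the worst-case trade-off between solver calls and dispersion, assuming NP ⊄ P/poly (Section 3).
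2. We give projected formulas that no small circuit splits more evenly than a random function, under an average-case assumption (Section 4).

## 3 ADAPTIVE HASHING WITH A BUDGET OF SOLVER CALLS

**A Simple Designer.** Algorithm 1 finds some solutions, places them perfectly, and hashes the rest at random.

---

**Algorithm 1** Tabulate, Then Hash

**Inputs:** An instance $(F,m)$ and a fraction $\beta\in[0,1]$

**Output:** A hash function $h$

1. Set $r=\lfloor\beta M\rfloor$.
2. Find $\lambda r$ distinct solutions, blocking the earlier ones in each call.
3. Assign $\lambda$ of them to each of the first $r$ bins, using a table.
4. Send all other points to the remaining $M-r$ bins with a universal hash function. If $r=M$, send them anywhere.

---

**Proposition 1.**

*(a) Algorithm 1 makes at most $\beta N$ calls and has $\mathbb E[\mathrm{Disp}(h)]\le 1-\beta+\lambda/N$.*

*(b) If NP ⊆ P/poly, then for every $\gamma>0$ some designer with no calls, no hint and running time $\mathrm{poly}(|F|)$ has $\mathbb E[\mathrm{Disp}(h)]\le\gamma$ on every instance. This also holds for projected formulas.*

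All proofs are in the Appendix.

**The Optimal Trade-off.** Algorithm 1 never examines the text of the formula, and infers nothing about the solutions it has not seen. Our first theorem shows that neither would help in the worst case.

**Theorem 1.** *Assume NP ⊄ P/poly. Fix $\beta\in[0,1]$, $\gamma>0$, a polynomial $p$ and an admissible $\varphi$. Consider a designer that makes at most $\beta N+p(n)$ solver calls and receives a hint of at most $p(n)$ bits. There are instances with arbitrarily large $N$ on which, with probability at least $1-\gamma$:*

*(a) $\mathrm{Disp}(h)\ge 1-\beta-\gamma$;*

*(b) if $\beta=0$, then also $\mathrm{cost}_\varphi(h)\ge \mathrm{rand}_\varphi-\gamma$.*

The proof has a computational part and a probabilistic part. Let $\kappa$ be a size parameter. A *test* is, for each $\kappa$, a distribution over circuits of size $\mathrm{poly}(\kappa)$ that read a formula and a sorted list of assignments. The first lemma replaces a formula by one that carries no information about which assignments are on the list.

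**Lemma 1.** *Assume NP ⊄ P/poly. Let $L=L(\kappa)$ be a polynomially bounded power of two, let $n=\kappa+\log L$, and let $T$ be a test. For infinitely many $\kappa$ there is a random tuple $(F^*,z_1,\dots,z_L)$, consisting of a formula and $L$ distinct assignments, with the following property. For every $J\subseteq[L]$, some formula $F$ has a solution set $S$ of size $|J|$ and satisfies*

$$\Pr[T(F,S)=1]\le\Pr[T(F^*,\{z_i:i\in J\})=1]+1/\kappa .$$

*All these formulas have $n$ variables and a common length $\mathrm{poly}(\kappa)$ that does not depend on $T$.*

The second lemma analyzes the resulting experiment, with no limit on computation.

**Lemma 2.** *Fix $\beta$, $\gamma$ and $\varphi$ as above. Let $M\to\infty$, $N=\lambda M$, $N/L\to0$ and $\log L=o(M)$. Let $I$ be a uniformly random $N$-element subset of a fixed set $\Omega$ of $L$ assignments. A procedure receives an arbitrary hint of $o(M)$ bits about $I$ and makes at most $\beta N+o(N)$ calls, which are answered from $I$. With loads measured on $I$, the probability that it outputs an $h$ violating (a) or (b) of Theorem 1 is $e^{-\Omega(M)}$.*

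**Formulas Much Shorter Than Their Solution Lists.** The hard formulas in Theorem 1 have more gates than solutions. A budget of $\mathrm{poly}(|F|)$ calls would list all their solutions. A cryptographic assumption removes this limitation.

An *indistinguishability obfuscator* [Barak et al., 2012, Jain et al., 2021] is a randomized polynomial-time compiler that preserves the function of a circuit. Its outputs on any two equivalent circuits of equal size are computationally indistinguishable. We require security against polynomial-size circuits.

**Theorem 2.** *Assume that an indistinguishability obfuscator and an injective length-doubling pseudorandom generator exist. Then Theorem 1 holds with $p(|F|)$ in place of $p(n)$. In particular, its conclusions for $\beta=0$ apply to every designer that runs in time $\mathrm{poly}(|F|)$.*

**Isolation.** Lemma 1 applies to any property of the output that can be checked efficiently from the list of solutions. For example, it lowers the threshold $2/3$ of Dell et al. [2013].

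**Corollary 1.** *Fix $\gamma>0$. Suppose that a randomized polynomial-time algorithm with advice, given only a satisfiable formula $F$ on $n\ge2$ variables, outputs a circuit $C$ such that $F\wedge C$ has exactly one solution with probability at least $\gamma/\log n$. Then NP ⊆ P/poly.*

## 4 ADAPTIVE HASHING WITH UNLIMITED COMPUTATION

The designers of Section 3 use the solver only on the input formula with added constraints. We now drop every restriction on how the hash function is found, and ask whether a small one exists. We consider projected formulas, where $h$ reads the $n$ variables being counted. By Proposition 1(b), some assumption is still needed. We use an average-case form of NP ⊄ coNP/poly.

**Assumption 1.** *There are a language $\mathcal L\in\mathrm{NP}$ and a constant $d>0$ with the following property. For every polynomial $s$ and infinitely many $\kappa$, every nondeterministic circuit of size at most $s(\kappa)$ disagrees with the complement of $\mathcal L$ on more than a $\kappa^{-d}$ fraction of $\{0,1\}^\kappa$.*

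**Theorem 3.** *Under Assumption 1, there is a sequence of projected instances $(F_\kappa,m_\kappa)$, of size $\mathrm{poly}(\kappa)$ and with $n\ge\kappa$ variables and at least $2^n/(2n)$ solutions, with the following property. For every polynomial $p$, admissible $\varphi$ and $\gamma>0$, there are infinitely many $\kappa$ for which every hash function of size at most $p(|F_\kappa|)$ satisfies*

$$\mathrm{cost}_\varphi(h)\ge\mathrm{rand}_\varphi-\gamma .$$

*The choice $\varphi(x)=(x-\lambda)^2/\lambda$ gives $\mathrm{Disp}(h)\ge1-\gamma$.*

Again there are two parts. Covariances below are taken over a uniform point of $\{0,1\}^n$. The first lemma says that if no small nondeterministic circuit is negatively correlated with $S$, then $S$ is as hard to split as a random set of the same density. This one-sided notion of pseudorandomness is in the spirit of the super-bits of Rudich [1997].

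**Lemma 3.** *There is a polynomial $s_0$ with the following property. Let $F$ be a projected formula whose solution set has density $\rho>0$. Let $h$ be a hash function, let $B_b=|h^{-1}(b)|$, and let $j,K$ be positive integers. Suppose that $\mathrm{Cov}(D,1_S)\ge-\varepsilon$ for all nondeterministic circuits $D$ of size at most $s_0(K+|F|+|h|)$. Then*

$$\sum_b(j-X_b)_+\ \ge\ \sum_b\mathbb E\,(j-\mathrm{Bin}(B_b,\rho))_+-2^n(\varepsilon+j/K).$$

Its proof gradually resamples membership in $S$, as in the generator approach to Poisson approximation [Barbour et al., 1992]. The second lemma constructs a suitable set. It adapts the hardness amplification of O'Donnell [2004] to nondeterministic circuits. These are not known to be closed under complement, and a correlation inequality takes the place of that closure.

**Lemma 4.** *Under Assumption 1, for all large $\kappa$ there is a projected formula $F_\kappa$ of size $\mathrm{poly}(\kappa)$, on $n\ge\kappa$ variables, whose solution set has density exactly $\rho=\lambda2^{-\lceil\log\kappa\rceil}$, such that the following holds. For every polynomial $s$ and infinitely many $\kappa$, every nondeterministic circuit $D$ of size at most $s(\kappa)$ has $\mathrm{Cov}(D,1_S)\ge-2\rho/\kappa$.*

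## 5 CONCLUSIONS

Under the stated assumptions, and at a fixed mean load, the variance of random hashing is a worst-case floor for adaptive hashing. A designer in our model lowers it by a constant fraction only by making a number of solver calls proportional to the model count.

This is consistent with the experiments of Kuck et al. [2019]. Very short parity constraints can have variance far above the floor, and adaptation can remove some of that excess. Our results also leave room for even splits of particular formulas.

One case is not settled here: unprojected formulas, when the designer may ask arbitrary NP queries and the hash function is a general polynomial-size circuit. We have also not treated mean loads that grow with the formula.

## 6 Appendix

We write $t=\lceil\log\kappa\rceil$, take $\kappa$ large, and assume without loss of generality that polynomial bounds are nondecreasing.

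### 6.1 Proof of Proposition 1

*Proof.* (a) The first $r$ bins have load exactly $\lambda$. By (1), the other bins contribute at most $\lambda(M-r)\le(1-\beta)N+\lambda$ to $\mathbb E\sum_b(X_b-\lambda)^2$.

(b) Let $W$ be a large constant power of two. If $M\le W$, a constant number of NP queries determines the rank of a solution, and the rank modulo $M$ has dispersion zero.

Otherwise, choose independent universal hash functions $g$ and $g'$ with $M/W$ and $M$ values respectively. Let $r(x)$ be the number of solutions $y$ that precede $x$ lexicographically and have $g(y)=g(x)$. Set

$$h(x)=\begin{cases}(g(x),\ r(x)\bmod W)&\text{if } r(x)<\lambda W,\\ g'(x)&\text{otherwise.}\end{cases}$$

Evaluating $h$ takes $\lambda W$ NP queries, also when $F$ is projected. If NP ⊆ P/poly, the queries in both cases can be replaced by polynomial-size circuits supplied as advice.

Let $V$ be the number of solutions handled by $g'$, and let $V_b$ of them land in bin $b$. The loads of $g$ have mean $\lambda W$, and $V$ is their total excess over that mean. By Cauchy–Schwarz and (1),

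$$\mathbb E V\le\sqrt{(M/W)N}=N/\sqrt{\lambda W}.$$

The first case of $h$ gives bin $b$ a load of $\lambda-U_b$, where $0\le U_b\le\lambda$ and $\sum_bU_b=V$. Hence

$$\sum_b(X_b-\lambda)^2=\sum_b(V_b-U_b)^2\le\lambda V+\sum_bV_b^2 .$$

Given $g$, the last sum has expectation at most $V+V^2/M\le(1+\lambda)V$. Thus $\mathbb E[\mathrm{Disp}(h)]\le(2\lambda+1)/\sqrt{\lambda W}$, which is at most $\gamma$ for large $W$. $\square$

### 6.2 Two Auxiliary Lemmas

The first lemma is the standard minimax argument of Lipton and Young [1994] and of Nisan's proof of the hard-core lemma [Impagliazzo, 1995], in a one-sided form. For $0\le\delta<1$, call a distribution $H$ on a finite set $Y$ *$\delta$-dense* if $\delta H(y)\le1/|Y|$ for all $y$. Every distribution is $0$-dense.

**Lemma 5.** *Let $Y_0,Y_1\subseteq\{0,1\}^r$ be disjoint and nonempty, let $s\ge r$, and let $0<\eta<1$. Take circuits to be either deterministic throughout or nondeterministic throughout. At least one of the following holds.*

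*(i) There are $\delta$-dense distributions $H_0,H_1$ on $Y_0,Y_1$ such that $\mathbb E_{H_0}D\le\mathbb E_{H_1}D+\eta$ for every circuit $D$ of size at most $s$.*

*(ii) A circuit of size $\mathrm{poly}(s,1/\eta)$ accepts all but at most a $\delta$ fraction of $Y_0$ and rejects all but at most a $\delta$ fraction of $Y_1$.*

*Proof.* Suppose (i) fails. The pairs $(H_0,H_1)$ form a compact convex set, so the minimax theorem gives a convex combination $\bar D$ of circuits of size at most $s$ with

$$a_0:=\min_{H_0}\mathbb E_{H_0}\bar D\ \ge\ a_1+\eta,\qquad a_1:=\max_{H_1}\mathbb E_{H_1}\bar D .$$

At most a $\delta$ fraction of $Y_0$ has $\bar D<a_0$. Otherwise the uniform distribution on those points would be $\delta$-dense with mean below $a_0$. Likewise, at most a $\delta$ fraction of $Y_1$ has $\bar D>a_1$.

By Hoeffding's inequality and a union bound, some average of $O(r/\eta^2)$ circuits from the combination is within $\eta/3$ of $\bar D$ on all inputs. Accept when this average is at least $a_1+\eta/2$. A threshold is monotone, so this construction also works for nondeterministic circuits. It proves (ii). $\square$

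The second lemma reduces convex costs to finitely many bounded statistics.

**Lemma 6.** *For every admissible $\varphi$ and $\gamma>0$ there are an integer $j^*$ and $\sigma>0$ with the following property. Let $0<\rho\le\sigma$, and let $B_b$ be nonnegative integers with $\rho\sum_bB_b\le\lambda M$. Suppose the loads sum to $\lambda M$ and satisfy*

$$\sum_b(j-X_b)_+\ge\sum_b\mathbb E\,(j-\mathrm{Bin}(B_b,\rho))_+-\sigma M\qquad(1\le j\le j^*). \tag{2}$$

*Then $\mathrm{cost}_\varphi(h)\ge\mathrm{rand}_\varphi-\gamma$.*

*Proof.* Let $\Psi_j(\mu)=\mathbb E(j-\mathrm{Po}(\mu))_+$. Its derivative is $-\Pr[\mathrm{Po}(\mu)<j]$, so it is decreasing and convex. With $\rho'=-\ln(1-\rho)$, the law $\mathrm{Po}(B\rho')$ stochastically dominates $\mathrm{Bin}(B,\rho)$. Jensen's inequality and (2) therefore give

$$\frac1M\sum_b(j-X_b)_+\ge\Psi_j(\lambda\rho'/\rho)-\sigma .$$

The right side tends to $\Psi_j(\lambda)$ as $\sigma\to0$, uniformly in $\rho\le\sigma$. Since $(x-j)_+=x-j+(j-x)_+$ and the mean load is $\lambda$, the same comparison with $\mathrm{Po}(\lambda)$ holds for $(x-j)_+$.

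Convexity gives coefficients $c_j\ge0$ such that

$$\varphi(x)=\varphi(0)+(\varphi(1)-\varphi(0))x+\sum_{j\ge1}c_j(x-j)_+ .$$

Choose $j^*$ so that the terms with $j>j^*$ have total Poisson expectation at most $\gamma/2$. Dropping them can only lower $\mathrm{cost}_\varphi(h)$. Then choose $\sigma$ so that the remaining terms lose at most $\gamma/2$ in total. $\square$

### 6.3 Proof of Lemma 1

*Proof.* Let $Y_0$ be the set of $\kappa$-bit descriptions of unsatisfiable circuits. Let $Y_1$ be the set of $\kappa$-bit descriptions of circuits with exactly one solution. Such circuits have at most $\kappa$ inputs. We pad them to $\kappa$ inputs and require the extra inputs to be zero. If polynomial-size circuits separate $Y_0$ from $Y_1$ at all large lengths, then NP ⊆ P/poly [Valiant and Vazirani, 1986, Adleman, 1978].

For $Q=(Q_1,\dots,Q_L)\in(Y_0\cup Y_1)^L$, define

$$F_Q(i,w)=Q_i(w).$$

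We implement $F_Q$ by a universal circuit with $Q$ hardwired, so that its length depends only on $\kappa$ and $L$.

Fix the randomness of $T$, a list of at most $L$ assignments, and all entries of $Q$ but one. The output of $T$ on $F_Q$ and this list is then a function of the remaining entry. It has circuit size at most some polynomial $s(\kappa)$. Apply Lemma 5 to deterministic circuits with this $s$, with $\delta=0$ and with $\eta=1/(\kappa L)$. Since NP ⊄ P/poly, for infinitely many $\kappa$ both sets are nonempty and (ii) fails. For these $\kappa$, take $H_0,H_1$ from (i).

Draw all the $Q_i$ independently from $H_1$. Let $w_i$ be the solution of $Q_i$, and set $F^*=F_Q$ and $z_i=(i,w_i)$.

Now fix $J$. One index $i\notin J$ at a time, change the distribution of $Q_i$ from $H_1$ to $H_0$. The list $\{z_i:i\in J\}$ depends only on entries that are never changed. At each step we may therefore condition on the list, on the other entries and on the randomness of $T$. By (i), the step raises the acceptance probability by at most $\eta$.

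After at most $L$ steps, the acceptance probability has risen by at most $1/\kappa$, and the list is exactly the solution set of $F_Q$. Some $Q$ in the support of the final distribution has acceptance probability no greater than the average. Take $F=F_Q$ for this $Q$. $\square$

### 6.4 Proof of Lemma 2

*Proof.* Put $\rho=N/L$. We first let each element of $\Omega$ belong to $I$ independently with probability $\rho$, and we run the procedure with a fixed hint string.

Answer each call $C$ by scanning the elements of $\Omega$ that satisfy $C$ in a fresh random order, stopping at the first member of $I$. This gives the required distribution of answers, and each call exposes at most one member. Once the orders and the procedure's coins are fixed, the run is a decision tree on the membership bits. At a leaf, $h$ is determined and the unexposed bits are still independent. Conditionally on the leaf,

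$$X_b=k_b+Z_b,\qquad Z_b\sim\mathrm{Bin}(B_b,\rho)\ \text{independently}.$$

Here $k_b$ counts the exposed members in bin $b$, and $B_b$ counts its unexposed elements. We have $\sum_bk_b\le\beta N+o(N)$ and $\rho\sum_bB_b\le N$.

For (a), let $\psi(x)=(x-\lambda)(x-\lambda-1)$, which is nonnegative on the integers. Let $\psi_A=\min\{\psi,A\}$. We claim that for a large constant $A\ge2\lambda$ and all small $\rho$,

$$\mathbb E\,\psi_A(k+\mathrm{Bin}(B,\rho))\ge\lambda-k-\gamma/2\qquad\text{for all integers }k,B\ge0. \tag{3}$$

This is immediate for $k\ge\lambda$. Let $k<\lambda$, $Z\sim\mathrm{Bin}(B,\rho)$ and $\mu=B\rho$.

If $\mu>8\lambda$, Chebyshev's inequality gives $Z\ge4\lambda$ with probability at least $1/2$. In that event $\psi_A(k+Z)\ge2\lambda$, which proves (3). If $\mu\le8\lambda$, direct calculation gives

$$\mathbb E\,\psi(k+Z)=\lambda-k+(\lambda-k-\mu)^2-\rho\mu\ \ge\ \lambda-k-8\lambda\rho .$$

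Truncation loses at most $\mathbb E[\psi(k+Z)^2]/A$. This is $O_\lambda(1/A)$, because the $i$-th factorial moment of $Z$ is at most $\mu^i$. So (3) holds in this case too.

By (3) and Hoeffding's inequality, except with probability $e^{-\gamma^2M/(8A^2)}$,

$$\sum_b\psi(X_b)\ \ge\ N-\sum_bk_b-\tfrac34\gamma M\ \ge\ (1-\beta-\gamma)N$$

for large $M$. When $|I|=N$, the left side equals $N\cdot\mathrm{Disp}(h)$, which gives (a).

For (b), take $j^*$ and $\sigma$ from Lemma 6. Hoeffding's inequality shows that, except with probability $e^{-\Omega(M)}$,

$$\sum_b(j-Z_b)_+\ge\sum_b\mathbb E(j-Z_b)_+-\sigma M/2\qquad(1\le j\le j^*).$$

Also $(j-X_b)_+\ge(j-Z_b)_+-k_b$, and $\sum_bk_b=o(M)$ when $\beta=0$. Hence (2) holds, and Lemma 6 gives (b) when $|I|=N$.

Finally, take a union bound over all $2^{o(M)}$ hint strings. This covers the actual hint, however it depends on $I$. Then condition on $|I|=N$, which makes $I$ a uniform $N$-element subset. This event has probability at least $1/(L+1)$, since $N$ is the mode of $\mathrm{Bin}(L,\rho)$. The failure probability is at most $(L+1)2^{o(M)}e^{-\Omega(M)}=e^{-\Omega(M)}$. $\square$

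### 6.5 Proof of Theorem 1

*Proof.* Choose an integer $c$ larger than the degree of $p$, and set

$$m=ct,\qquad N=\lambda2^m,\qquad L=2^{m+t}.$$

Then $n=\kappa+\log L\le2\kappa$ and $p(n)=o(M)$.

Define a test $T$ that, given a formula and a list of $N$ assignments, proceeds as follows. It computes the hint from the formula and the list. It runs the designer, answering each call with a uniformly random listed assignment that satisfies the submitted circuit, or with the report that there is none. It rejects if any limit on time, hint length or calls is exceeded, or if the output is not a hash function. Otherwise it computes the loads on the list, and accepts exactly when (a) or (b) is violated.

This is a test of polynomial size. The only point to check is the comparison of real-valued costs. Hardwire $\varphi(0),\dots,\varphi(N)$ to accuracy $o(1)$, after subtracting an affine function to make $\varphi$ nonnegative and capping values so large that a single bin attaining them already implies (b). The rounding is absorbed by making $T$ accept all violations with slack $\gamma$, and only violations with slack $\gamma/2$.

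Take a large $\kappa$ provided by Lemma 1. Let $J$ be a uniform $N$-element subset of $[L]$, independent of $(F^*,z_1,\dots,z_L)$. Conditionally on that tuple, the run of $T$ is the experiment of Lemma 2 with $\Omega=\{z_1,\dots,z_L\}$. So $T$ accepts with probability $o(1)$, and the same is true for some fixed $J$.

Lemma 1 now gives a formula $F$ with exactly $N$ solutions for which $T(F,S)$ accepts with probability $o(1)$. On this input the test simulates the designer exactly, and no limit is exceeded. Thus (a) and (b) hold with probability $1-o(1)$. $\square$

### 6.6 Proof of Theorem 2

We use the punctured programming method of Sahai and Waters [2014]. Let $G:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ be the injective generator. A pseudorandom generator yields a *puncturable* pseudorandom function $P_K:\{0,1\}^\kappa\to\{0,1\}^\kappa$ [Boneh and Waters, 2013, Kiayias et al., 2013, Boyle et al., 2014]. This means that for each input $e$ there is a key $K\{e\}$ that evaluates $P_K$ everywhere except at $e$, and $P_K(e)$ is indistinguishable from uniform given $K\{e\}$.

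*Proof.* Define $m,N,L$ as in Section 6.5, with $c$ to be chosen. Encode elements of $[L]$ as $\kappa$-bit inputs to $P$. For independent keys $K,K'$, let

$$z_i=(i,P_K(i)),\qquad J=\{i\in[L]:P_{K'}(i)\bmod2^t<\lambda\}.$$

For $0\le e\le L$, let the circuit $C_e$ accept $(i,w)$ exactly when $w=P_K(i)$ and either $i\in J$ or $i\le e$. It tests membership in $J$ using $K'$. Pad all circuits in this proof to a common size. Since $\log L\le\kappa$, their obfuscations have size at most $\kappa^{c_0}$, where $c_0$ does not depend on $c$. Choose $c$ so that $p(\kappa^{c_0})=o(M)$.

Experiment $e$ outputs an obfuscation of $C_e$ and the list $\{z_i:i\in J\}$. We show that experiments $e$ and $e-1$ are indistinguishable for every fixed $K'$. If $e\in J$, the two circuits are equivalent. If $e\notin J$, the list can be computed from $K\{e\}$, and we make four changes.

1. Use $K\{e\}$ when $i\ne e$. When $i=e$, accept if $G(w)=v$, where $v=G(P_K(e))$ is hardwired. Since $G$ is injective, this circuit is equivalent to $C_e$.
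2. Replace $v$ by $G(u)$ for a uniform $u$. This is indistinguishable by puncturability.
3. Replace $v$ by a uniform $2\kappa$-bit string. This is indistinguishable because $G$ is pseudorandom.
4. Replace the circuit by $C_{e-1}$. The two are equivalent unless $v$ is in the range of $G$, which has probability $2^{-\kappa}$.

As $L$ is polynomial, experiments $0$ and $L$ are indistinguishable. The circuit $C_L$ is equivalent to one that does not contain $K'$, so we may obfuscate that circuit instead. Now $K'$ is used only to define $J$. By pseudorandomness, we may replace $J$ by an independent random set that contains each index with probability $\lambda2^{-t}=N/L$.

In this last experiment the event $|J|=N$ has probability at least $1/(L+1)$, and it can be recognized from the list. Conditioning the first and last experiments on it therefore preserves indistinguishability.

After conditioning, the last experiment is the setting of Lemma 2. The test of Section 6.5, with $p(\kappa^{c_0})$ in its limits, accepts it with probability $o(1)$. It therefore also accepts the first experiment with probability $o(1)$. That experiment outputs a formula with exactly $N$ solutions together with its solution set. Averaging gives the required instance. $\square$

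### 6.7 Proof of Corollary 1

*Proof.* Suppose NP ⊄ P/poly. Fix an integer $c>8/\gamma$ and let $L=2^{(c+1)t}$. Let $T$ run the algorithm on the formula, and accept if exactly one listed assignment satisfies $C$. By Lemma 1, for infinitely many $\kappa$ and every nonempty $J$,

$$\Pr[T(F^*,\{z_i:i\in J\})=1]\ge\gamma/\log n-1/\kappa .$$

Choose $\ell$ uniformly from $\{1,\dots,ct\}$, and put each index in $J$ independently with probability $2^{-\ell}$. Then $J$ is empty with probability at most $e^{-\kappa}$.

The circuit $C$ computed from $F^*$ is independent of $\ell$ and $J$. Suppose that it accepts $B\ge1$ of the $z_i$, and put $u=B2^{-\ell}$. For each $\ell$, the test accepts with probability

$$u(1-2^{-\ell})^{B-1}\le2ue^{-u}\le2\min\{u,1/u\}.$$

These bounds sum to at most $8$ over all $\ell$. If $B=0$, the test rejects. Hence

$$(1-e^{-\kappa})\left(\frac{\gamma}{\log n}-\frac1\kappa\right)\le\frac{8}{ct}.$$

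Since $\log n\le t+1$, this is false for large $\kappa$. $\square$

The proofs of Lemma 1 and Theorem 2 switch between indistinguishable modes in the manner of Peikert and Waters [2008]. The use of minimax to embed a worst-case input among many others has a precedent in Drucker [2015].

### 6.8 Proof of Lemma 3

*Proof.* For $\tau\in[0,1]$, let the random set $S_\tau$ contain each $x$ independently with probability $(1-\tau)1_S(x)+\tau\rho$. Define

$$\Phi(\tau)=\mathbb E\sum_b\big(j-|S_\tau\cap h^{-1}(b)|\big)_+ .$$

We must show that $\Phi(1)-\Phi(0)\le2^n(\varepsilon+j/K)$.

Let $G_\tau(x)$ be the probability that $S_\tau$ contains at least $j$ points other than $x$ in the bin of $x$. The function $\Phi$ is multilinear in the inclusion probabilities, and its partial derivative for $x$ is $G_\tau(x)-1$. Since $\sum_x(\rho-1_S(x))=0$,

$$\Phi'(\tau)=\sum_x(\rho-1_S(x))\,G_\tau(x). \tag{4}$$

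Let $u(x)$ be the number of other points in the bin of $x$, and let $v(x)$ of them belong to $S$. Then $G_\tau(x)=\omega_\tau(u(x),v(x))$, where for $u\ge v$

$$\omega_\tau(u,v)=\Pr\big[\mathrm{Bin}(v,1-\tau+\tau\rho)+\mathrm{Bin}(u-v,\tau\rho)\ge j\big]$$

and the two binomials are independent. This function is nondecreasing in each argument. Its truncated version

$$\tilde G_\tau(x)=\omega_\tau(\min\{u(x),K\},\min\{v(x),K\})$$

equals $G_\tau(x)$ when $u(x)\le K$, and is at least $\omega_\tau(K,0)$ otherwise. Therefore

$$0\le G_\tau(x)-\tilde G_\tau(x)\le\Pr[\mathrm{Bin}(K,\tau\rho)<j]. \tag{5}$$

For each $\theta$, the set $\{x:\tilde G_\tau(x)\ge\theta\}$ has a nondeterministic circuit of size polynomial in $K+|F|+|h|$. The circuit guesses $u'\le K$ distinct points other than $x$ and checks that they have the same hash value as $x$. It guesses and checks witnesses of membership in $S$ for $v'$ of them. It accepts if $\omega_\tau(u',v')\ge\theta$, using a table of at most $(K+1)^2$ bits. By monotonicity, the largest value that valid guesses can attain is exactly $\tilde G_\tau(x)$. We take $s_0$ to bound the size of this circuit.

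Integrating the hypothesis over $\theta\in[0,1]$ gives $\mathrm{Cov}(\tilde G_\tau,1_S)\ge-\varepsilon$. Combining this with (4) and (5),

$$\Phi'(\tau)\le2^n\varepsilon+2^n\rho\Pr[\mathrm{Bin}(K,\tau\rho)<j].$$

For $0\le i\le K$ we have $\int_0^1\Pr[\mathrm{Bin}(K,y)=i]\,dy=1/(K+1)$. Substituting $y=\tau\rho$ shows that

$$\int_0^1\rho\Pr[\mathrm{Bin}(K,\tau\rho)<j]\,d\tau\le j/K .$$

Integrating the bound on $\Phi'$ completes the proof. $\square$

### 6.9 Proof of Lemma 4

We use the inequality of Harris [1960]: two nondecreasing functions of independent bits have nonnegative covariance.

*Proof.* We first balance the hard language. For $y\in\{0,1\}^\kappa$, let $f(0,y)=1$ when $y\in\mathcal L$. Let $f(1,y)=1$ when $y$, read as an integer, is at least $|\mathcal L\cap\{0,1\}^\kappa|$. Then $f$ is exactly balanced and has a polynomial-size nondeterministic circuit. Put $\delta=\kappa^{-d}/2$. A nondeterministic circuit that computes $1-f$ with error at most $\delta$ restricts to one that computes the complement of $\mathcal L$ with error at most $\kappa^{-d}$.

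*The formula.* Apply majority to three independent pairs of uniform bits, each pair having correlation $a\in[0,1]$. The two outputs are uniform, with correlation $a'=(3a+a^3)/4$. For $a\ge1/2$ we have $1-a'\ge\frac{19}{16}(1-a)$, and for $a\le1/2$ we have $a'\le\frac{13}{16}a$. Hence recursive majority of some depth $\ell=O(\log\kappa)$ reduces correlation $1-\delta$ to a value $a^*\in[0,\kappa^{-3}]$.

Let $R=t3^\ell$. Define $g:\{0,1\}^R\to\{0,1\}$ by computing $t$ such recursive majorities on disjoint inputs, and accepting if their outputs, read in binary, form a number at least $2^t-\lambda$. The function $g$ is monotone and has mean $\rho=\lambda2^{-t}$. Set

$$S=\{(y_1,\dots,y_R):g(f(y_1),\dots,f(y_R))=1\},\qquad n=R(\kappa+1).$$

This set has density $\rho$. Since $g$ is monotone, $S$ is the solution set of a polynomial-size projected formula $F_\kappa$, which does not depend on $s$.

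*The hard-core decomposition.* Fix a polynomial $s$, without loss of generality at least $\kappa+1$, and let $\eta=\rho/(\kappa R)$. Apply Lemma 5 to nondeterministic circuits with $Y_0=f^{-1}(0)$ and $Y_1=f^{-1}(1)$. By Assumption 1, alternative (ii) fails for infinitely many $\kappa$. For these $\kappa$, take $H_0,H_1$ from (i). By density, for $\xi\in\{0,1\}$ the uniform distribution on $Y_\xi$ equals $\delta H_\xi+(1-\delta)E_\xi$ for some distribution $E_\xi$.

Generate the independent uniform blocks $y_i$ as follows. Choose a uniform bit $\xi_i$, and independently mark $i$ with probability $\delta$. Draw $y_i$ from $H_{\xi_i}$ if $i$ is marked, and from $E_{\xi_i}$ otherwise. Then $1_S=g(\xi_1,\dots,\xi_R)$. Let $\mathcal G$ record the marks and the unmarked blocks. Given $\mathcal G$, the marked bits are independent and uniform.

*The conditional covariance.* Let $D$ be a nondeterministic circuit of size at most $s(\kappa)$. Given $\mathcal G$, let $\bar D$ be its acceptance probability as a function of the marked bits. Fixing all blocks but one leaves a nondeterministic circuit of size at most $s(\kappa)$. So by (i), changing a marked bit from 0 to 1 lowers $\bar D$ by at most $\eta$. Thus $\bar D+\eta\sum_{i\text{ marked}}\xi_i$ is nondecreasing. Harris' inequality, applied to this function and $g$, gives

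$$\mathrm{Cov}(D,1_S\mid\mathcal G)\ge-\eta R=-\rho/\kappa. \tag{6}$$

*The remaining covariance.* Let $\xi'$ be obtained from $\xi=(\xi_1,\dots,\xi_R)$ by resampling the marked bits. The pairs $(\xi_i,\xi_i')$ are independent, with correlation $1-\delta$. Each pair of values of the two $t$-bit majority vectors therefore has probability at most $((1+a^*)/4)^t$. There are $\lambda^2$ accepting pairs, so

$$\mathrm{Var}\,\mathbb E[1_S\mid\mathcal G]=\mathbb E[g(\xi)g(\xi')]-\rho^2\le\rho^2\big((1+a^*)^t-1\big)\le\rho^2/\kappa^2 .$$

By Cauchy–Schwarz, $\mathrm{Cov}(\mathbb E[D\mid\mathcal G],\mathbb E[1_S\mid\mathcal G])\ge-\rho/\kappa$. Adding the expectation of (6) gives $\mathrm{Cov}(D,1_S)\ge-2\rho/\kappa$. $\square$

### 6.10 Proof of Theorem 3

*Proof.* Take $F_\kappa$ from Lemma 4 and let $m_\kappa=n-t$. Then $N=\lambda2^{n-t}=\lambda M$, and $N\ge2^n/(2n)$.

Let $K=\kappa^2$, and let $s$ be a polynomial with $s(\kappa)\ge s_0(K+|F_\kappa|+p(|F_\kappa|))$. For the infinitely many $\kappa$ given by Lemma 4, Lemma 3 applies with $\varepsilon=2\rho/\kappa$ to every $h$ of size at most $p(|F_\kappa|)$. Its error term, divided by $M$, is

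$$2^t\left(\frac{2\rho}{\kappa}+\frac{j}{\kappa^2}\right)\le\frac{2(\lambda+j)}{\kappa}.$$

Take $j^*$ and $\sigma$ from Lemma 6. For large $\kappa$, this error is at most $\sigma$ for all $j\le j^*$, and $\rho\le\sigma$. Moreover $\rho\sum_bB_b=\rho2^n=\lambda M$. Lemma 6 therefore gives $\mathrm{cost}_\varphi(h)\ge\mathrm{rand}_\varphi-\gamma$. $\square$
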